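\documentclass[10pt]{article}
\usepackage[margin=0.8in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\OT}{\mathsf{OT}}
\newcommand{\C}{\mathsf{C}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\R}{\mathsf{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Lb}{\bar L}
\allowdisplaybreaks
\title{On the Achievability of $I(X;Y)$ in the Source Model Key Agreement Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study secret key agreement from i.i.d.\ samples of $(X,Y,Z)$ with unlimited public discussion. Abin and Gohari showed that the Gohari--Anantharam upper bound equals $I(X;Y)$ for the binary XOR source and for certain parity sources with ternary $Y$, and they conjectured that this bound is not always tight for XOR. We prove that the key capacity itself equals $I(X;Y)$ on open sets of parity sources. Let $X$ be binary, let the eavesdropper observe the parity of $X+Y$, and take a full-support distribution of dependent $X$ and $Y$ under which this parity is independent of $X$. The capacity is $I(X;Y)$ in a neighborhood of that distribution in two cases: when $Y$ is binary and the eavesdropper's observation has some noise, however little; and, without noise, when the parity of $Y$ is not a sufficient statistic for $X$. In the binary case, whenever $X,Y,Z$ are pairwise dependent, the Gohari--Anantharam lower bound is strictly below $I(X;Y)$, even on any fixed number of letters. Our scheme extracts oblivious transfers from the source and uses them to cancel the eavesdropper's information. The conjecture for the noiseless binary XOR source remains open.
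\end{abstract}

\section{Introduction}

In the source model \cite{AC,Maurer}, Alice, Bob and Eve hold $n$ i.i.d.\ copies of $X$, $Y$ and $Z$, respectively. Alice and Bob use private randomness and exchange finitely many authenticated public messages, collectively denoted by $F$. They then output keys $K_A,K_B\in\mathcal K$. A rate $R$ is achievable if, for every $\delta>0$, some such code satisfies
\[
\mathbb P[K_A\ne K_B]\le\delta,\qquad
\tfrac1nH(K_A)\ge\max\{R,\tfrac1n\log|\mathcal K|\}-\delta,\qquad
\tfrac1nI(K_A;Z^n,F)\le\delta .
\]
The supremum of achievable rates is the key capacity $S(X;Y\|Z)$. It satisfies \cite{AC,Maurer}
\begin{equation}\label{eq:basic}
I(X;Y)-I(X;Z)\le S(X;Y\|Z)\le I(X;Y).
\end{equation}

Gohari and Anantharam \cite{GA} improved both sides. For their lower bound, Alice draws $U_i$ from $(X,U^{i-1})$ for odd $i$, and Bob draws $U_i$ from $(Y,U^{i-1})$ for even $i$. With $N_i=Y$ for odd $i$ and $N_i=X$ for even $i$, one has, for all $1\le m\le k$,
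\begin{equation}\label{eq:GA}
S(X;Y\|Z)\ge\sum_{i=m}^k\big[I(U_i;N_i|U^{i-1})-I(U_i;Z|U^{i-1})\big].
\end{equation}
One form of their upper bound is
\[
S(X;Y\|Z)\le\hat\Psi(X;Y\|Z)\triangleq\min_J\ I(X;Y|J)+I(X,Y;J|Z).
\]

Abin and Gohari \cite[Theorem 1]{AG} proved that $\hat\Psi(X;Y\|Z)=I(X;Y)$ whenever there is a witness $T$ with
\begin{equation}\label{eq:witness}
I(T;Z)=I(X;Y|T)=I(T;Z|X,Y)=0.
\end{equation}
They found witnesses for all binary $X,Y$ with $Z=X\oplus Y$, and for a region of sources with binary $X$, ternary $Y$ and $Z=(X+Y)\bmod 2$ \cite[Theorems 2 and 3]{AG}. These theorems evaluate an upper bound and leave the capacity undetermined. Their Conjecture 2 states that $S(X;Y\|X\oplus Y)<I(X;Y)$ for some binary pair.

Several other works are related. Wang and Gohari \cite{WG} derive points of hypercontractivity ribbons from similar independence conditions. Gohari, G\"unl\"u and Kramer \cite{GGK} improve on \eqref{eq:GA} for erasure sources and study when the capacity is zero; see also \cite{PGR}. Sources whose capacity is $I(X;Y|Z)$ are studied in \cite{CFH}. Tyagi \cite{Tyagi} characterizes the communication needed to reach $I(X;Y)$ when Eve has no side information.

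\subsection{Overview of our contributions}

By \eqref{eq:basic}, the capacity is $I(X;Y)$ if $Z$ is independent of $X$. For a parity source this is one equation on $P_{X,Y}$, and one might expect a gap to open as soon as it fails. We show that, for two families satisfying \eqref{eq:witness}, there is no gap in a whole neighborhood of such a source.

\textbf{Cancelling Eve's information.}
A channel from a bit $X$ to a bit $Y$ is a mixture of four maps: the identity, the negation and two constants. Let $V$ be the map that acted. It is independent of $X$, so announcing it wastes no mutual information. If $V$ is the identity or the negation, then $X\oplus Y$ is public, and Eve learns nothing further from her observation. If $V$ is a constant map, then $X$ is independent of $Y$ and can be announced too. Neither party can sample $V$ alone. They can sample it by secure computation if they have oblivious transfers that are hidden from Eve.

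\textbf{Obtaining the oblivious transfers.}
Suppose that the parity is independent of $X$ and that Eve sees it with noise. We show that such a source yields oblivious transfers at a positive rate without any loss of key. We then convert a nearby source into one of this kind, consuming fewer oblivious transfers than the converted source yields. The process sustains itself, and the cost of starting it is negligible.

\textbf{Summary of our contributions:}
\begin{itemize}
\item For binary $X$ and $Y$, and any noisy observation $Z$ of $X\oplus Y$, we prove $S(X;Y\|Z)=I(X;Y)$ near every full-support dependent pair for which $X\oplus Y$ is independent of $X$ (Theorem \ref{thm:binary}). The neighborhood depends on Eve's channel.
\item For binary $X$, a larger alphabet for $Y$ and a noiseless parity $Z$, we prove the same near every full-support pair for which $Z$ is independent of $X$ and the parity of $Y$ is not sufficient for $X$ (Theorem \ref{thm:parity}). This turns \cite[Theorem 3]{AG} into a capacity result on an open set.
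\item For binary $X,Y$ with $X,Y,Z$ pairwise dependent, no finite-letter version of \eqref{eq:GA} reaches $I(X;Y)$ (Proposition \ref{prop:gap}).
\end{itemize}
The neighborhoods that we obtain are very small, and we do not compute them. We do not settle Conjecture 2 of \cite{AG}.

The cryptographic tools are known. Circuit evaluation follows \cite{GMW,Beaver}, and oblivious transfer from a noisy channel goes back to \cite{CK}. Constant-rate extraction by algebraic-geometric codes follows \cite{CC,HIKN,IKOS,BGMN}. Oblivious transfer that is hidden from a colluding eavesdropper is studied in \cite{MDPD}. Our notation for conversions is modeled on \cite{DHW}. What we add is a way to run these tools on the source without losing key, and the conversion that makes the process self-sustaining.

Section \ref{sec:results} states the results. Section \ref{sec:loss} develops the tools for bounding $I(X;Y)-S(X;Y\|Z)$, and Section \ref{sec:xor} returns to the noiseless XOR source. The longer proofs are in the appendices.

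\emph{Notation and Definitions:} All alphabets are finite and logarithms are binary. We write $P=(X;Y\|Z)$ for a source, $P\otimes Q$ for an independent pair of sources, and $P_{|v}$ for $P$ conditioned on $V=v$. A source is \emph{private} if Eve's variable is constant. The Hamming weight of $x$ is $|x|$, and the bias of a coin is its probability of showing $1$.

\section{Achievability of $I(X;Y)$}\label{sec:results}

\begin{definition}
Let $X\in\{0,1\}$, let $\phi:\mathcal Y\to\{0,1\}$ be onto, and put $E=X\oplus\phi(Y)$. In a \emph{parity source}, $Z$ is the output of a channel $P_{Z|E}$ with input $E$. We call $P_{X,Y}$ \emph{balanced} if it has full support and $E$ is independent of $X$.
\end{definition}

Throughout, $\phi$ and $P_{Z|E}$ are fixed, and neighborhoods are taken in the simplex of all distributions $P_{X,Y}$.

\subsection{$X$ and $Y$ are binary}

Here $E=X\oplus Y$. Balanced means that $P_X$ has full support and $P_{Y|X}$ is a binary symmetric channel with crossover probability in $(0,1)$. A witness \eqref{eq:witness} for $Z=E$ remains a witness when Eve's observation is degraded. Hence \cite[Theorem 1]{AG} applies to all these sources.

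\begin{theorem}\label{thm:binary}
Let $X$ and $Y$ be binary, and suppose that Eve's channel is noisy, in the sense that
\begin{equation}\label{eq:noise}
e\triangleq\sum_z\min\{P_{Z|E}(z|0),P_{Z|E}(z|1)\}>0 .
\end{equation}
Then every balanced $P^0_{X,Y}$ with $I(X;Y)>0$ has a neighborhood on which
\[
S(X;Y\|Z)=I(X;Y).
\]
\end{theorem}

For example, $Z$ may be $X\oplus Y$ flipped with an arbitrarily small positive probability, or erased with such a probability. The next statement shows that Theorem \ref{thm:binary} does not follow from \eqref{eq:GA}.

\begin{proposition}\label{prop:gap}
Let $X$ and $Y$ be binary, and let $I(X;Y)$, $I(X;Z)$ and $I(Y;Z)$ be positive. For every $n$, the supremum of the right side of \eqref{eq:GA} for $(X^n,Y^n,Z^n)$, over all $m$, $k$ and $U^k$, is strictly less than $nI(X;Y)$.
\end{proposition}

If Eve's channel has positive capacity, this hypothesis holds throughout a small neighborhood in Theorem \ref{thm:binary}, except on the two surfaces where $E$ is independent of $X$ or of $Y$.

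\subsection{$Z$ is a function of $(X,Y)$}

\begin{theorem}\label{thm:parity}
Let $Z=E=X\oplus\phi(Y)$. Every balanced $P^0_{X,Y}$ with $I(X;Y|\phi(Y))>0$ has a neighborhood on which $S(X;Y\|Z)=I(X;Y)$.
\end{theorem}

\begin{corollary}\label{cor:ternary}
Let $Y\in\{0,1,2\}$ and $Z=(X+Y)\bmod 2$. Suppose that the probabilities $p_{xy}=P_{X,Y}(x,y)$ are positive and satisfy
\[
P_{Y|X}(1|0)+P_{Y|X}(1|1)=1,\qquad p_{00}p_{12}\ne p_{02}p_{10}.
\]
Then $S(X;Y\|Z)=I(X;Y)$ on a neighborhood of $P_{X,Y}$.
\end{corollary}

\begin{remark}
The hypotheses of \cite[Theorem 3]{AG} are $p_{00}/P_Z(0)+p_{12}/P_Z(1)\le1$ and $p_{02}/P_Z(0)+p_{10}/P_Z(1)\le1$. They hold strictly at the distributions of Corollary \ref{cor:ternary}, since each left side is less than $P_X(0)+P_X(1)$. The upper bound evaluated there is therefore tight on an open set.
\end{remark}

Theorems \ref{thm:binary} and \ref{thm:parity} and Proposition \ref{prop:gap} are proved in Appendix \ref{app:main}.

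\section{On the gap between $S(X;Y\|Z)$ and $I(X;Y)$}\label{sec:loss}

\subsection{The loss of a protocol}

\begin{definition}
A \emph{protocol} for $P=(X;Y\|Z)$ consists of independent private randomness $R_A,R_B$ and messages $M_1,\dots,M_t$. Before message $j$, Alice's view is $(X,R_A,M^{j-1})$ and Bob's is $(Y,R_B,M^{j-1})$. Each message is a function of its sender's view and is labeled in advance as \emph{open} or \emph{sealed}. Let $\Gamma_j$ be the receiver's view before message $j$. Let $F_{<j}$ collect the earlier open messages, let $F$ collect all open messages, and put $\Theta=(X,R_A,M^t)$. The \emph{loss} of the protocol is
\begin{equation}\label{eq:loss}
\ell=\sum_{j\text{ open}}I(M_j;\Gamma_j|F_{<j})+I(\Theta;Z|F).
\end{equation}
We write $L(P)$ for the infimum of $\ell$ over all protocols.
\end{definition}

Sealed messages do not require a secret channel. They are sent by binning, and the bin indices are removed by privacy amplification.

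\begin{lemma}\label{lem:loss}
$S(X;Y\|Z)\ge I(X;Y)-L(P)$.
\end{lemma}
\begin{proof}
Take a protocol and append a last sealed message in which Alice sends $(X,R_A)$. The whole transcript is then equivalent to $\Theta$. Put $h_j=H(M_j|\Gamma_j)$.

Run the protocol on $N$ copies. Send the open messages as they are. Send each sealed sequence $M_j^N$ by Slepian--Wolf binning \cite{SW} at rate $h_j+\delta$. With probability tending to one, both parties obtain $\Theta^N$. Eve sees $Z^N$, $F^N$ and the bin indices. Apply the lower bound in \eqref{eq:basic}, in the form $H(X|Z)-H(X|Y)$, to the resulting source. Letting $N\to\infty$ and $\delta\to0$ gives
\[
S(X;Y\|Z)\ge H(\Theta|Z,F)-\sum_{j\text{ sealed}}h_j .
\]
Conditioning on message $j$ lowers $I(X,R_A;Y,R_B|M^{j-1})$ by exactly $H(M_j|M^{j-1})-h_j$. This quantity starts at $I(X;Y)$ and ends at zero. Hence $I(X;Y)=H(\Theta)-\sum_jh_j$. Also,
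\[
H(\Theta|Z,F)=H(\Theta)-H(F)-I(\Theta;Z|F),\qquad
H(F)=\sum_{j\text{ open}}\big[h_j+I(M_j;\Gamma_j|F_{<j})\big].
\]
The lower bound on $S(X;Y\|Z)$ therefore equals $I(X;Y)-\ell$.
\end{proof}

The next lemma bounds the effect of leftover information.

\begin{lemma}\label{lem:forget}
For any jointly distributed $X,Y,Z,G_A,G_B,Z'$,
\[
L(X,G_A;Y,G_B\|Z,Z')\le L(X;Y\|Z)+I(X;G_B|Y)+I(G_A;Y,Z|X)+I(X,Y,G_A;Z'|Z).
\]
\end{lemma}
\begin{proof}
Run a protocol for $(X;Y\|Z)$ on the larger source. The terms of \eqref{eq:loss} for Alice's open messages grow in total by at most $I(M^t;G_B|Y,R_B)\le I(X;G_B|Y)$. The terms for Bob's open messages grow by at most $I(M^t;G_A|X,R_A)$. The last term grows by $I(G_A;Z|\Theta)+I(\Theta,G_A;Z'|Z,F)$. To finish, note that
\begin{align*}
I(M^t;G_A|X,R_A)+I(G_A;Z|\Theta)&=I(G_A;M^t,Z|X,R_A)\le I(G_A;Y,Z|X),\\
I(\Theta,G_A;Z'|Z,F)&\le I(\Theta,G_A;Z'|Z)\le I(X,Y,G_A;Z'|Z).\qedhere
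\end{align*}
\end{proof}

\subsection{Conversions between sources}

Running two protocols one after the other shows that $L(P\otimes Q)\le L(P)+L(Q)$. Moreover, for $P=(X;Y\|Z)$ and every $Q$,
\begin{equation}\label{eq:lip}
L(Q)-H(Y|X)\le L(P\otimes Q)\le L(Q)+I(X;Z).
\end{equation}
The right inequality is a case of Lemma \ref{lem:forget}. For the left one, Alice draws $(X,Y)$ and seals $Y$. Lemma \ref{lem:forget} removes her copy of $Y$ at cost $H(Y|X)$, and giving $Z$ to Eve can only increase the loss.

A \emph{resource} is a finite formal sum $\R=\sum_is_iP_i$ of sources with real coefficients $s_i\ge0$. Define
\[
\R_n=\bigotimes_iP_i^{\otimes\lfloor s_in\rfloor},\qquad \Lb(\R)=\lim_{n\to\infty}\tfrac1nL(\R_n).
\]
The limit exists because, by \eqref{eq:lip}, the sequence $L(\R_n)$ is subadditive up to a constant. The function $\Lb$ is positively homogeneous and inherits \eqref{eq:lip}. Applying Lemma \ref{lem:loss} to $P^{\otimes n}$ gives
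\begin{equation}\label{eq:goal}
S(X;Y\|Z)\ge I(X;Y)-\Lb(P).
\end{equation}
We write $\R\succeq\R'$ if $\Lb(\R+\Q)\le\Lb(\R'+\Q)$ for every resource $\Q$. This relation is transitive and is preserved by sums and positive scaling. It does not distinguish $P+Q$ from $P\otimes Q$. Note that $P\succeq0$ implies $\Lb(P)=0$.

\begin{lemma}\label{lem:rules}
Let $P=(X;Y\|Z)$.
\begin{enumerate}[(a)]
\item If $P'$ consists of the two views and $Z$ after an exchange of sealed messages, then $P\succeq P'$.
\item If the three mutual informations in Lemma \ref{lem:forget} vanish, then $(X,G_A;Y,G_B\|Z,Z')\succeq P$.
\item Suppose that one party draws $V$ from its own observation, and that $V$ is independent of the other party's observation. Then $P\succeq\sum_vP_V(v)P_{|v}$.
\item If $I(X;Z)=0$ or $I(X;Y)=0$, then $P\succeq0$.
\item If $P+sQ\succeq sQ$ for some private source $Q$ and some $s\ge0$, then $\Lb(P)=0$.
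\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows by concatenating protocols, and (b) follows from Lemma \ref{lem:forget}.

For (c), open $V$ in each of $n$ copies, which adds nothing to \eqref{eq:loss}. By Lemma \ref{lem:forget}, the randomness used to draw $V$ can be forgotten. Continue with a protocol for the conditional source, inserting constant messages so that the speakers and labels do not depend on the outcome. The number of copies of $P_{|v}$ differs from $nP_V(v)$ by $O(\sqrt n)$ in expectation, so \eqref{eq:lip} completes the argument.

In (d), the first case is \eqref{eq:lip}. In the second case, open $X$ by (c) and apply the first case.

For (e), iteration gives $kP+sQ\succeq sQ\succeq0$ for every integer $k\ge1$. By \eqref{eq:lip}, $k\Lb(P)$ is then bounded independently of $k$.
\end{proof}

\subsection{Using and producing oblivious transfer}

Let $\OT$ be the following private source. Alice has $(a,u)$ and Bob has $(b,u\oplus ab)$, where $a,b,u$ are independent uniform bits. This is a random oblivious transfer. Let $\C_\alpha$ be the private source of two uniform bits that differ with probability $\alpha$.

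The first lemma prices secure computation. Its constant does not depend on the number of digits needed to specify the biases, which is essential for an exact result.

\begin{lemma}\label{lem:circuit}
There is an absolute constant $c_0$ with the following property. Let $V$ be the output of a Boolean circuit with $s$ two-input gates. Let its inputs be functions of $X$, functions of $Y$, and $m$ independent coins with real biases in $[2^{-k},1-2^{-k}]$. Then
\[
(X;Y\|Z)+c_0(s+mk)\,\OT\succeq(X;Y,V\|Z).
\]
\end{lemma}

The second lemma says that a bounded supply of $\OT$ removes the whole loss of a nearly balanced source.

\begin{lemma}\label{lem:finish}
For every balanced $P^0_{X,Y}$ there are a neighborhood and a constant $c_1$ such that $P+c_1\OT\succeq0$ for all parity sources $P$ in this neighborhood.
\end{lemma}

The third lemma provides the supply.

\begin{lemma}\label{lem:extract}
Let $Y$ be binary and assume \eqref{eq:noise}, which allows a constant $Z$. For every balanced $P^0_{X,Y}$ with $I(X;Y)>0$ there are a neighborhood and a constant $r>0$ such that $D\succeq r\,\OT$ for all balanced sources $D$ in this neighborhood.
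\end{lemma}

These lemmas are proved in Appendix \ref{app:lemmas}.

\section{Is the noise needed in the XOR case?}\label{sec:xor}

In the proof of Theorem \ref{thm:binary}, assumption \eqref{eq:noise} enters only through Lemma \ref{lem:extract}. Bob's choices in the oblivious transfers must be hidden from Alice and Eve jointly. When $Z=X\oplus Y$, the two of them together know $Y$, and our construction fails. The rate $r$ and the neighborhood given by our proof both shrink as $e\to0$, so a limiting argument says nothing about Conjecture 2 of \cite{AG}.

Our results do restrict how that conjecture can be proved. An argument that gives a strict gap for all pairwise dependent XOR sources must fail when any noise is added to Eve's observation. It must also fail for the ternary parity source.

\appendix
\section{Proofs of the Lemmas}\label{app:lemmas}

\subsection{Proof of Lemma \ref{lem:circuit}}

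\emph{Evaluating the circuit.} Suppose first that each coin of bias $\alpha$ is supplied as a copy of $\C_\alpha$. Represent every wire as the sum over $\F_2$ of a bit held by Alice and a bit held by Bob. The inputs and the coins already have this form, and linear gates are local. An AND gate requires sharing two products $\sigma\tau$, where Alice holds $\sigma$ and Bob holds $\tau$. For each product, take a fresh copy $(a,u;b,v)$ of $\OT$. Alice seals $\sigma+a$ and Bob seals $\tau+b$. The shares are $u+\sigma(\tau+b)$ and $v+(\sigma+a)b$. At the end, Alice seals her shares of the output.

Consider either party's halves of the private sources, together with the messages it receives before the last one. These form a uniform string that is independent of $X,Y,Z$ and the coins. The last message is determined by $V$ and Bob's earlier view. Lemma \ref{lem:rules}(a),(b) therefore gives
\begin{equation}\label{eq:gmw}
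(X;Y\|Z)+2s\,\OT+\sum_{i=1}^m\C_{\alpha_i}\succeq(X;Y,V\|Z).
\end{equation}
Fair coins are free, since $\C_{1/2}$ consists of independent private bits. Up to negation, a coin with bias in $[2^{-k},1-2^{-k}]$ is the AND of at most $k$ fair coins and one coin with bias in $[\frac14,\frac34]$. It remains to find an absolute constant $c$ such that $c\,\OT\succeq\C_\alpha$ for all $\alpha\in[\frac14,\frac34]$.

\emph{Producing real biases.} Let $\alpha'\in[\alpha,\alpha+2^{-20}]$ be a multiple of $2^{-20}$, and put
\[
\gamma=\frac{\alpha(1-\alpha')}{\alpha'(1-\alpha)},\qquad \alpha_i=\tfrac34\gamma^{2^i}\quad(0\le i\le9).
\]
Then $\frac12\le\gamma^{1023}\le1$, so every $\alpha_i$ lies in $[\frac14,\frac34]$. A circuit of bounded size uses fair coins to generate a string $\xi$ of $1023$ independent bits of bias $\alpha'$. It computes the ten binary digits of $|\xi|$. For digit $i$, it reads a coin of bias $\frac34$ if the digit is $0$, and a coin of bias $\alpha_i$ if the digit is $1$. It accepts if all ten coins that it reads show $1$.

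Given $\xi$, the acceptance probability is $(\frac34)^{10}\gamma^{|\xi|}$. Conditioned on acceptance, $\xi$ is therefore i.i.d.\ with bias exactly $\alpha$. Alice inputs a uniform mask $U$. Bob receives $U\oplus\xi$ and the acceptance bit, and he opens the latter. Since $1023\cdot\frac12(\frac34)^{10}>20$, equation \eqref{eq:gmw} and Lemma \ref{lem:rules}(c),(d) give an absolute constant $c$ with
\begin{equation}\label{eq:rec}
10c\,\OT+\sum_{i=0}^9\C_{\alpha_i}\succeq20\,\C_\alpha .
\end{equation}
Let $d$ be the least nonnegative number such that $\Lb(c\,\OT+\Q)\le\Lb(\C_\alpha+\Q)+d$ for all $\Q$ and all $\alpha\in[\frac14,\frac34]$. By \eqref{eq:lip}, $d\le1$. Using the definition of $d$ ten times and then \eqref{eq:rec},
\[
20\Lb(c\,\OT+\Q)\le\Lb\Big(10c\,\OT+\sum_i\C_{\alpha_i}+20\Q\Big)+10d\le20\Lb(\C_\alpha+\Q)+10d .
\]
Hence $d\le d/2$, and so $d=0$.\qed

\subsection{Proof of Lemma \ref{lem:finish}}

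Write $W=P_{Y|X}$ and $\mathcal Y_i=\phi^{-1}(i)$, and define
\begin{equation}\label{eq:defect}
\Delta(W)=W(\mathcal Y_0|0)-W(\mathcal Y_1|1).
\end{equation}
A full-support source is balanced exactly when $\Delta(W)=0$. Call a pair $(y_0,y_1)$ \emph{allowed} if $y_0=y_1$ or $\phi(y_0)\ne\phi(y_1)$.

We construct a coupling $\lambda$ of $W(\cdot|0)$ and $W(\cdot|1)$ on the allowed pairs. Fix $\epsilon>0$ smaller than every entry of $P^0_{Y|X}$. Spread mass $\epsilon+\Delta(W)$ evenly over the diagonal pairs of $\mathcal Y_0$, and mass $\epsilon$ evenly over those of $\mathcal Y_1$. The remaining mass of $W(\cdot|0)$ on $\mathcal Y_i$ equals the remaining mass of $W(\cdot|1)$ on $\mathcal Y_{1-i}$. Couple these two parts independently, for $i=0,1$. In a small neighborhood of $P^0_{X,Y}$, every allowed pair has mass at least some fixed $\lambda_{\min}>0$.

Realize the source by drawing $V=(y_0,y_1)\sim\lambda$ independently of $X$ and setting $Y=y_X$. For each $(x,y)$, the nonzero values of $P_{V|X,Y}(\cdot|x,y)$ are at least $\lambda_{\min}$. Testing these values in turn samples $V$ with a circuit of bounded size, whose coins have biases in $[\lambda_{\min},1-\lambda_{\min}]$. By Lemma \ref{lem:circuit}, Bob obtains $V$ at a bounded cost $c_1\OT$. He opens it, which Lemma \ref{lem:rules}(c) permits.

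If $y_0=y_1$, then $Y$ is constant in the conditional source. If $\phi(y_0)\ne\phi(y_1)$, then $E$ is constant, so $Z$ is independent of $X$. In both cases Lemma \ref{lem:rules}(d) applies.\qed

\subsection{Approximate conversions}

\begin{lemma}\label{lem:approx}
Let $C$ be a private source and let $r>0$. Suppose that, for infinitely many $n$, the parties can act on $n$ copies of a source $\Sigma$ as follows. They use only sealed messages, their final views $G_A,G_B$ have $O(n)$ bits, and they compute outputs $A,B$ from these views. The law of $(A,B)$ is within $o(1)$ of $C^{\otimes\lfloor rn\rfloor}$ in total variation, and
\begin{equation}\label{eq:three}
I(A;G_B|B)+I(G_A;B|A)+I(G_A,B;Z^n)=o(n).
\end{equation}
Then $\Sigma\succeq rC$.
\end{lemma}
\begin{proof}
Fix $\Q$. Lemma \ref{lem:forget} gives $L(\Sigma^{\otimes n}\otimes\Q_n)\le L((A;B)\otimes\Q_n)+o(n)$. Fix $\epsilon>0$, a large $n_0$, and a protocol for $(rC+\Q)_{n_0}$ with loss at most $n_0(\Lb(rC+\Q)+\epsilon)$. Run $\lfloor n/n_0\rfloor$ copies of it in parallel, and ignore the $O(n_0+n/n_0)$ remaining samples. On $C^{\otimes\lfloor rn\rfloor}\otimes\Q_n$, the loss is at most
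\[
n(\Lb(rC+\Q)+\epsilon)+O(n_0+n/n_0).
\]
This loss is a sum of a bounded number of entropies, with signs, of variables with $O(n)$ bits. Replacing $C^{\otimes\lfloor rn\rfloor}$ by $(A;B)$ thus changes it by $o(n)$. Let $n\to\infty$, then $n_0\to\infty$, and then $\epsilon\to0$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:extract}}

Under $D$, the noise $E$ has some bias $p$ and is independent of $X$. After relabeling, we may assume $p<\frac12$. Choose $k$ so that $8(p/(1-p))^{2k}\le\frac1{20}$ throughout a small neighborhood of $P^0_{X,Y}$. An integer $m>k$ will be chosen in Step 2.

\emph{Step 1: A weak oblivious transfer.}
Arrange $4096m$ samples into an array of blocks of length $2m$. The array has $8$ columns and $256$ rows, and the rows are indexed by $\F_{256}$. For each block $x$, let $s$ be its first bit. Alice seals $x\oplus s\mathbf 1$, from which Bob computes $E\oplus s\mathbf 1$. Here $E$ denotes the noise vector of the block.

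Call the array \emph{selected} if, for some row $\beta$, all blocks in row $\beta$ have $|E|\in\{m-k,m+k\}$ and all other blocks have $|E|=m$. Bob can determine whether the array is selected, and he opens this one bit. It depends only on the noise, so it is independent of Alice's view. An unselected array is discarded by Lemma \ref{lem:rules}(d). Let $\Sigma$ be the source given by a selected array, and let $\sigma>0$ be the probability of selection. Then $4096m\,D\succeq\sigma\Sigma$.

In $\Sigma$, the index $\beta$ is uniform, and the noise is still independent of Alice's samples. Call the array \emph{alive} if each of Alice's blocks has weight $m$. Both parties know whether this holds, and it has some probability $\tau>0$. In an alive array, the bits $s$ are uniform and independent of the sealed messages. View the eight bits of row $\gamma$ as an element $s_\gamma\in\F_{256}$.

In a block with $|E|=m$, the vector $E\oplus s\mathbf 1$ is independent of $s$. In a block of row $\beta$, this vector is equivalent to two independent parts: the lighter of $E$ and its complement, and the bit $s\oplus\mathbb 1[|E|=m+k]$. Consequently, Bob's view of an alive array consists of
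\[
\beta,\qquad s_\beta+\nu,
\]
and a variable independent of $(\beta,\nu,(s_\gamma)_\gamma)$. The error $\nu\in\F_{256}$ is independent of $\beta$ and of Alice's samples. By the choice of $k$, $\mathbb P[\nu\ne0]\le\frac1{20}$.

\emph{Step 2: Eve rarely learns $\beta$.}
By \eqref{eq:noise}, $P_{Z|E}$ is a degraded version of an erasure channel with erasure probability $e$. Send a uniform vector of length $2m$, of weight either $m$ or $m\pm k$, through this erasure channel. For an output with $j$ erasures and $w$ visible ones, the likelihood ratio is
\[
\frac{\binom{j}{m-w\pm k}}{\binom{j}{m-w}}\cdot\frac{\binom{2m}{m}}{\binom{2m}{m\pm k}} .
\]
Under weight $m$, we have $j\to\infty$ and $(m-w)/j\to\frac12$ in probability as $m\to\infty$. The ratio therefore tends to $1$ in probability, and the total variation distance tends to zero.

Let $\mathbf Z$ be Eve's observation of a selected array. Given $\beta$, the blocks are independent. We can thus fix $m$, depending only on $k$ and $e$, such that
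\[
\sum_{\mathbf z}\min_\gamma\mathbb P[\mathbf Z=\mathbf z|\beta=\gamma]\ge\tfrac{19}{20}.
\]
For the analysis only, adjoin a flag $\Lambda\in\{0,1\}$ by setting
\[
\mathbb P[\Lambda=0,\mathbf Z=\mathbf z|\beta=\gamma]=\min_{\gamma'}\mathbb P[\mathbf Z=\mathbf z|\beta=\gamma'].
\]
Then $\mathbb P[\Lambda=1]\le\frac1{20}$, and $\beta$ is uniform given $\mathbf Z$ and $\Lambda=0$.

\emph{Step 3: Combining the weak transfers.}
There are function fields over $\F_{256}$ of genus $g\to\infty$ whose number of rational places is $(15+o(1))g$ \cite{GS}. Choose distinct rational places $Q_1,\dots,Q_g$, $R_1,\dots,R_{13g}$ and $R_\infty$. Let $\mathcal L_1=\mathcal L(4gR_\infty)$ and $\mathcal L_2=\mathcal L(8gR_\infty)$ be the corresponding Riemann--Roch spaces. We use three facts.
\begin{enumerate}[(i)]
\item Evaluation of $\mathcal L_1$ at any $2g$ of the places $Q_i,R_j$ is surjective. This follows from the Riemann--Roch theorem, since $4g-2g\ge2g-1$.
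\item $\mathcal L_1\subseteq\mathcal L_2$, and a product of two elements of $\mathcal L_1$ lies in $\mathcal L_2$.
\item A nonzero element of $\mathcal L_2$ has at most $8g$ zeros. Hence an element of $\mathcal L_2$ can be recovered from its values at the $R_j$ despite $2g$ errors.
\end{enumerate}

Take $n=\lceil14g/\tau\rceil$ copies of $\Sigma$, and use the first $13g$ alive arrays, indexed by $j$. They exist with probability tending to one. If they do not, the outputs are arbitrary.

Alice draws uniform $a,u\in\F_2^g$. She then draws $\tilde a\in\mathcal L_1$ and $\tilde u\in\mathcal L_2$ uniformly, subject to taking the values $a$ and $u$ at $Q_1,\dots,Q_g$. Bob draws $b\in\F_2^g$ and $\tilde b\in\mathcal L_1$ in the same way. Bob seals
\[
\delta_j=\tilde b(R_j)-\beta_j .
\]
Alice seals, for every $j$ and every $\gamma\in\F_{256}$,
\[
\mu_{j,\gamma}=\tilde a(R_j)(\gamma+\delta_j)+\tilde u(R_j)+s_{j,\gamma}.
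\]
Adding $s_{j,\beta_j}+\nu_j$ to $\mu_{j,\beta_j}$, Bob obtains $\tilde v(R_j)+\nu_j$, where $\tilde v=\tilde a\tilde b+\tilde u\in\mathcal L_2$. With probability tending to one, at most $2g$ of the $\nu_j$ are nonzero. By (iii), he then recovers $v=(u_i+a_ib_i)_{i\le g}$. The outputs $A=(a,u)$ and $B=(b,v)$ form $g$ copies of $\OT$, up to an error of vanishing probability.

\emph{Step 4: Verifying \eqref{eq:three}.}
All variables have $O(n)$ bits, so events of vanishing probability affect \eqref{eq:three} by $o(n)$. We may therefore assume that there are enough alive arrays and that Bob's output is the true $v$.

On Bob's side, the variables $s_{j,\beta_j}+\nu_j$ and $\mu_{j,\gamma}$ for $\gamma\ne\beta_j$ are uniform. They are independent of $(\tilde a,\tilde u,\tilde b)$ and of the noise. Given $(a,u,\tilde b)$, the function $\tilde v$ is uniform among the elements of $\mathcal L_2$ with values $v$ at the $Q_i$. Bob's view can thus be generated from $(b,v)$ alone, and $I(A;G_B|B)=o(n)$.

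On Alice's side, write $G_A=(G_0,\delta)$, where $G_0$ consists of her samples and her private randomness. Then $G_0$ is independent of $Z^n$. Condition on $G_0$, $Z^n$ and the flags $\Lambda_j$. With probability tending to one, at most $g$ flags equal $1$. In that case (i) shows that $b$ and the values $\tilde b(R_j)$ with $\Lambda_j=1$ are jointly uniform. The $\beta_j$ with $\Lambda_j=0$ are uniform and independent of all these variables. So $(b,\delta)$ is uniform.

It follows that the law of $(G_0,Z^n,b,\delta)$ is within $o(1)$ of a law under which these four variables are mutually independent. Since $B$ is a function of $(A,b)$, we get $I(G_A;B|A)+I(G_A,B;Z^n)=o(n)$.

Lemma \ref{lem:approx} now gives $\Sigma\succeq\frac{\tau}{14}\OT$. Hence $D\succeq\frac{\sigma\tau}{14\cdot4096m}\OT$. The probabilities $\sigma$ and $\tau$ are positive and continuous in $D$, so this rate is bounded below near $P^0_{X,Y}$.\qed

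\section{Proofs of the Main Results}\label{app:main}

By \eqref{eq:basic} and \eqref{eq:goal}, each theorem follows once we show that $\Lb(P)=0$.

\subsection{Proof of Theorem \ref{thm:binary}}

Take $c_1$ and $r$ from Lemmas \ref{lem:finish} and \ref{lem:extract}. We first fix a large block length $n$, and then a neighborhood that is small in terms of $n$. Implied constants depend on neither $n$ nor $P$. Put $\eta=n^{-5}$ and $\kappa=(1-\eta)^2$.

\emph{A decomposition of the channel.}
Let $W=P_{Y|X}$. Let $W_D$ be the binary symmetric channel with the same cross-ratio $W(0|0)W(1|1)/(W(1|0)W(0|1))$. The $2\times2$ matrix $W_D(y|x)/W(y|x)$ has rank one. Hence
\[
\kappa\,\frac{W_D(y|x)}{W(y|x)}=f(x)g(y),
\]
where $f$ and $g$ depend continuously on $P$ and are identically $1-\eta$ at $P^0$. Define
\[
W'=\frac{W-\kappa W_D}{1-\kappa},
\]
and let $D$ and $P'$ be the sources with distributions $P_XW_D$ and $P_XW'$. For fixed $n$, both tend to $P^0$ as $P\to P^0$. We may therefore assume that Lemma \ref{lem:extract} applies to $D$ and that Lemma \ref{lem:finish} applies to $P$ and $P'$. We may also assume that $f$ and $g$ take values in $[1-2\eta,1-\eta/2]$.

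In a block of $n$ samples, let position $i$ \emph{pass} with probability $q_i=f(x_i)g(y_i)$, independently across positions. Let $N$ be the first position that does not pass, with $N=\infty$ if all pass. Given $X_i$, position $i$ passes with probability $\kappa$. Therefore $N$ is independent of $X^n$. Given $N=\infty$, the block is $D^{\otimes n}$. Given $N=i$, it is
\begin{equation}\label{eq:fail}
D^{\otimes(i-1)}\otimes P'\otimes P^{\otimes(n-i)}.
\end{equation}
We reveal $N$ in two stages. The first is cheap, and the second is rarely needed.

\emph{First stage.}
Given the samples, the probability that $N=\infty$ is
\[
f(0)^{n-|x^n|}\,f(1)^{|x^n|}\,g(0)^{n-|y^n|}\,g(1)^{|y^n|}.
\]
Each exponent is known to one of the parties, who inputs its binary digits. For each of the four bases $\omega$ and each $j$ with $2^j\le n$, take a coin of bias $\omega^{2^j}$. The circuit outputs $1$ if every coin that corresponds to a nonzero digit shows $1$. This output has the correct conditional law for $\mathbb 1[N=\infty]$.

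There are $O(\log n)$ gates and coins, and the biases lie in $[\frac12,1-\eta/2]$. By Lemma \ref{lem:circuit}, Bob obtains the output at cost $O(\log^2n)\,\OT$. He opens it. Writing $P_{\rm f}$ for the block conditioned on $N<\infty$, Lemma \ref{lem:rules}(c) gives
\begin{equation}\label{eq:stage1}
nP+O(\log^2n)\,\OT\succeq\kappa^nn\,D+(1-\kappa^n)P_{\rm f}.
\end{equation}

\emph{Second stage.}
For $i<n$,
\[
\mathbb P[N=i\mid i\le N<\infty,\,x^n,y^n]=\frac{1-q_i}{1-q_iq_{i+1}\cdots q_n}.
\]
This depends only on Alice's pair $(x_i,|x_{i+1}^n|)$ and Bob's pair $(y_i,|y_{i+1}^n|)$. At $P^0$ it equals $1/(1+\kappa+\dots+\kappa^{n-i})$, which lies in $[\frac1n,\frac23]$. In a small enough neighborhood it thus lies in $[\frac1{2n},\frac34]$.

Take one coin for each $i<n$ and each value of the two pairs. The parties input the indicators of their pairs, which select one coin for each $i$. The circuit outputs the first $i$ whose selected coin shows $1$, or $n$ if there is none. It samples $N$ for the source $P_{\rm f}$ with $O(n^3)$ gates and coins, at cost $O(n^3\log n)\,\OT$.

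Under $P_{\rm f}$, the variable $N$ is still independent of $X^n$, so Bob may open it. In \eqref{eq:fail}, the copies of $D$ are discarded by Lemma \ref{lem:rules}(d). The other copies are removed by Lemma \ref{lem:finish}, at cost at most $c_1n\,\OT$. Hence
\begin{equation}\label{eq:stage2}
P_{\rm f}+O(n^4)\,\OT\succeq0 .
\end{equation}

\emph{Closing the loop.}
We have $1-\kappa^n\le2n^{-4}$. Combining \eqref{eq:stage1}, \eqref{eq:stage2} and Lemma \ref{lem:extract} gives a constant $c$, independent of $n$, such that
\[
nP+c\log^2n\ \OT\succeq\tfrac12n\,D\succeq\tfrac12rn\,\OT .
\]
Choose $n$ so large that $c\log^2n\le rn/2$. Then $P+\frac r2\OT\succeq\frac r2\OT$, and Lemma \ref{lem:rules}(e) gives $\Lb(P)=0$.\qed

\subsection{Proof of Theorem \ref{thm:parity}}

Write $W=P_{Y|X}$. The hypothesis says that, at $P^0$, the rows $W(\cdot|0)$ and $W(\cdot|1)$ are linearly independent on at least one of the classes $\mathcal Y_0,\mathcal Y_1$.

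\emph{Balanced sources near $P^0$ yield oblivious transfer.}
Take two copies of such a source $D$. Alice seals $X_1\oplus X_2$. Bob computes $E_1\oplus E_2$ and opens it, since it is independent of her view. The outcome $0$ is discarded by Lemma \ref{lem:rules}(d). Let $\Sigma$ be the source given the outcome $1$. In $\Sigma$, Eve's observation is equivalent to the uniform bit $E_1$, which is independent of $(X_1,X_2)$.

Call a copy of $\Sigma$ \emph{regular} if $X_1=X_2$. In a regular copy, one of $Y_1,Y_2$ lies in each class. Let $\Pi=\{Y_1,Y_2\}$ be the unordered pair. Given $X_1=x$ and $E_1$, its two members are independent, and their laws are $W(\cdot|x)$ conditioned on $\mathcal Y_0$ and on $\mathcal Y_1$. Thus $(X_1,\Pi)$ is independent of Eve's observation. Bob's remaining information is the order of the pair, namely $\phi(Y_1)=X_1\oplus E_1$. It is a uniform bit independent of $(X_1,\Pi)$. By the hypothesis, $\Pi$ has two values $\pi,\pi'$ with different likelihood ratios for $X_1$.

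Group the copies of $\Sigma$ in twos. Call a group \emph{useful} if both copies are regular, their values of $X_1$ differ, and their values of $\Pi$ are $\pi$ and $\pi'$ in some order. Alice seals the XOR of the two values of $X_1$, and Bob then seals whether the group is useful. In a useful group, the bits $X_1$ and $\mathbb 1[\Pi=\pi]$ of the first copy have the law $\C_p$ for some $p\notin\{0,\frac12,1\}$.

Let $\rho>0$ be the probability that a group is useful. From $n$ copies of $\Sigma$, output these bits for the first $\lfloor\rho n/4\rfloor$ useful groups. They exist with probability tending to one. Alice's view and both outputs are functions of her samples and of the pairs $\Pi$ of regular copies. They are therefore independent of $Z^n$. Given which groups are useful, the two views contain, apart from the outputs, only the order bits and the other groups. These are independent of the outputs. So \eqref{eq:three} holds, and Lemma \ref{lem:approx} gives $\Sigma\succeq\frac\rho4\C_p$.

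Now apply Lemma \ref{lem:extract} to $\C_p$, with a constant $Z$. Since $p$, $\rho$ and $\mathbb P[E_1\ne E_2]$ are continuous in $D$, there is $r>0$ such that
\begin{equation}\label{eq:yield}
D\succeq r\,\OT\qquad\text{for all balanced $D$ near $P^0$.}
\end{equation}

\emph{Splitting a nearby source.}
Let $w(y)=\mathbb 1[y\in\mathcal Y_0]\,(W(y|0)+W(y|1))$. We claim that $W(\cdot|0)$, $W(\cdot|1)$ and $w$ are linearly independent at $P^0$. Suppose that $w=\alpha_0W(\cdot|0)+\alpha_1W(\cdot|1)$. Independence of the rows on $\mathcal Y_1$ would force $\alpha_0=\alpha_1=0$. Independence on $\mathcal Y_0$ would force $\alpha_0=\alpha_1=1$. Either contradicts full support, which proves the claim.

Near $P^0$ we can therefore choose a function $h$ on $\mathcal Y$, continuously in $P$, with
\[
\sum_yW(y|x)h(y)=0\quad(x=0,1),\qquad\sum_yw(y)h(y)=1 .
\]
For small $|t|$, define the channel $W_t(y|x)=W(y|x)(1+t\,h(y))$. With $\Delta=\Delta(W)$ as in \eqref{eq:defect}, we have $\Delta(W_t)=\Delta+t$. Fix $t_0>0$ so small that Lemma \ref{lem:finish} applies to $P_XW_{\pm t_0}$ for all $P$ near $P^0$.

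Let $t=\pm t_0$ have the sign of $\Delta$, and put $\theta=|\Delta|/(|\Delta|+t_0)$. Then
\[
W=(1-\theta)W_{-\Delta}+\theta W_t .
\]
Bob can draw the label of this mixture from $Y$ alone, by choosing the second component with probability $\theta(1+t\,h(Y))$. The label is independent of $X$. The source $D=P_XW_{-\Delta}$ is balanced. Writing $P'=P_XW_t$, Lemma \ref{lem:rules}(c) and \eqref{eq:yield} give
\[
P\succeq(1-\theta)D+\theta P'\succeq(1-\theta)r\,\OT+\theta P'.
\]
As $P\to P^0$, we have $\theta\to0$, so eventually $(1-\theta)r\ge\theta c_1$. Lemma \ref{lem:finish} then gives $P\succeq0$.\qed

\subsection{Proof of Proposition \ref{prop:gap}}

To lighten the notation, write $X,Y,Z$ for the $n$-letter variables. By the chain rule, $I(X;Y)$ exceeds the right side of \eqref{eq:GA} by
\begin{equation}\label{eq:gapsum}
I(X;Y|U^k)+\sum_{i<m}I(U_i;N_i|U^{i-1})+\sum_{i\ge m}I(U_i;Z|U^{i-1}).
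\end{equation}
Each of the four channel matrices $P_{Y|X}$, $P_{Z|X}$, $P_{X|Y}$ and $P_{Z|Y}$ has linearly independent rows. For one letter this is the hypothesis, and tensor powers preserve it. Keep $P_{Z|X,Y}$ fixed, and choose a closed Euclidean ball $\mathcal B$ of radius $\rho>0$ around $P_{X,Y}$ in the simplex. We take $\rho$ so small that the marginals have full support and the four rank conditions hold throughout $\mathcal B$. By compactness, $I(X;Y)\ge c$ on $\mathcal B$ for some $c>0$.

Let $Q_i$ be the conditional law of $(X,Y)$ given $U^i$. These laws form a martingale. For odd $i$, the step from $Q_{i-1}$ to $Q_i$ changes the law of $X$ but not the channel from $X$ to $(Y,Z)$. If $Q_{i-1}\in\mathcal B$, the rank conditions show that the laws of $Y$ and of $Z$ each move by at least a fixed multiple of $\|Q_i-Q_{i-1}\|_2$. Even steps are symmetric. By Pinsker's inequality, the term with index $i$ in \eqref{eq:gapsum} is at least
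\[
c'\,\mathbb E\big[\|Q_i-Q_{i-1}\|_2^2\,\mathbb 1[Q_{i-1}\in\mathcal B]\big]
\]
for some fixed $c'>0$.

Let $\tau$ be the first time that $Q_i$ leaves $\mathcal B$, with $\tau=k$ if it never does. Let $q$ be the probability that it leaves. Since martingale increments are orthogonal, the two sums in \eqref{eq:gapsum} total at least $c'\,\mathbb E\|Q_\tau-Q_0\|_2^2\ge c'\rho^2q$. The first term is at least $c(1-q)$. Thus \eqref{eq:gapsum} is at least $\min\{c,c'\rho^2\}>0$, for all $m$, $k$ and $U^k$.\qed

\end{document}
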